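\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}

\title{The Complexity of Nonconvex Bound-Constrained Optimization\\
under Affine Variance, with and without Second-Order Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased gradients whose variance is at most a multiple of the squared gradient norm yield an $\eps$-critical point of a smooth unconstrained problem in $\calO(\eps^{-2})$ oracle calls. It is shown that a single bound on one variable raises this complexity to $\Theta(\eps^{-6})$, even if the relative error never exceeds a prescribed positive level. Complexity refers here to randomized methods that do not evaluate the objective, in the worst case over the dimension. The gain from second-order information is then determined. If the Hessian is $\nu$-H\"older continuous, $0\le\nu\le1$, the optimal power of $1/\eps$ is $5+1/(1+\nu)$ with gradients alone (sampled outside the bounds if $\nu>0$), $4$ with unbiased Hessian-vector products of bounded variance, and $(4+2\nu)/(1+2\nu)$ with exact products. If the variance is instead relative in each component, the complexity for Lipschitz gradients in $n\ge\eps^{-7}$ variables is $\Theta(\eps^{-2}\log n)$. All these orders are attained by one AdaGrad-like algorithm with suitable gradient estimators.
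\end{abstract}

\section{Introduction}

Much of the theory of stochastic gradient methods, AdaGrad included, assumes that the oracle $g(x)$ for the gradient $G(x)=\nabla f(x)$ satisfies the \emph{affine variance} condition
\begin{equation}\label{affine}
\E[g(x)]=G(x),\qquad \E\|g(x)-G(x)\|^2\le\sigma^2+\rho\|G(x)\|^2 .
\end{equation}
When $\sigma=0$ and there are no constraints, $\calO(\eps^{-2})$ calls then suffice to reduce $\|G\|$ below $\eps$, as in the absence of noise \cite{BCN,VBS}.

Bellavia, Gratton, Morini and Toint \cite{BGMT} have proposed \textsf{ADAGB2}, a version of AdaGrad which accepts bounds on the variables and second-order steps. Their $\calO(\eps^{-2})$ iteration bound rests on new conditions tying the gradient error to the step and to the projected gradient. Their work raises three questions.
\begin{itemize}
\item Could another method retain the fast rate under the standard condition \eqref{affine}? They give an unbiased oracle for which the sampled and true criticality measures decay at different speeds along a given sequence, but this does not limit what a method can achieve.
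\item Does second-order information improve the complexity? Their analysis allows it but derives no gain from it.
\item Which kinds of relative error, biased or not, remain harmless in the presence of bounds?
\end{itemize}
We address these questions for the problem
\begin{equation}\label{problem}
\min_{x\in\calF}f(x),\qquad \calF=\{x\in\R^n\mid l_i\le x_i\le u_i\},
\end{equation}
where bounds may be infinite. As in \cite{BGMT}, values of $f$ are not available, and $x\in\calF$ is \emph{$\eps$-critical} if $\|\Xi(x)\|\le\eps$, where $\Xi(x)=P_\calF(x-G(x))-x$ and $P_\calF$ is the projection on $\calF$. Norms are Euclidean and $H(x)=\nabla^2f(x)$. Table~\ref{tab} collects the answers for unbiased oracles.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
Bounds & Gradient noise & Hessian products & Oracle calls & Reference\\ \hline
no & \eqref{affine}, $\sigma=0$ & none & $\calO(\eps^{-2})$ & \cite{BCN,VBS}\\
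yes & \eqref{affine} & none & $\Theta(\eps^{-5-1/(1+\nu)})$ & Th.~\ref{th:up}, \ref{th:low1}\\
yes & \eqref{affine} & unbiased & $\Theta(\eps^{-4})$ & Th.~\ref{th:up}, \ref{th:low2}\\
yes & \eqref{affine} & exact & $\Theta(\eps^{-(4+2\nu)/(1+2\nu)})$ & Th.~\ref{th:up}, \ref{th:low2}\\
yes & componentwise (AS.6) & none & $\Theta(\eps^{-2}\log n)$ & Th.~\ref{th:upc}, \ref{th:lowc}
\end{tabular}
\caption{\label{tab}\small Complexity for fixed $\rho>0$ and a bounded, $\nu$-H\"older Hessian. The case $\nu=0$ is the smoothness assumed in \cite{BGMT}. Rows 2--4 are worst cases over $n$, with a bounded initial gradient, and their lower bounds hold with $\sigma=0$. The upper bound of row 2 samples outside $\calF$ if $\nu>0$. Row 5 is for $\nu=0$, $n\ge\eps^{-7}$ and an unrestricted initial gradient.}
\end{table}

The cause of the slowdown is the following. With bounds, the gradient contains Lagrange multipliers, which do not vanish at a solution, and \eqref{affine} lets them feed noise into the free variables. A constant multiplier already turns relative noise into additive noise, whose cost is $\eps^{-4}$. But a descent with slope $\eps$ may have length $1/\eps$, and a multiplier may grow in proportion without changing the objective. One gradient of accuracy $\eps$ then costs $\eps^{-4}$ calls, and $\eps^{-2}$ of them may be needed.

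\subsection{Related works}

Unconstrained AdaGrad was analyzed under \eqref{affine}, or its almost sure or componentwise versions, in \cite{Faw,WZMC,AK}. Constrained stochastic methods are usually studied with bounded variance or bounded gradients \cite{GLZ,DD,AMC,WY}. For bounded variance, the optimal order is $\eps^{-4}$ \cite{A23}, and it becomes $\eps^{-3}$ with unbiased Hessians \cite{A20}. Limits imposed by additive bias are studied in \cite{SB}.

The closest work is that of Fazla, Kaya, Upadhyay and Hashemi \cite{Fazla}. They consider unconstrained problems whose variance may grow with the squared \emph{distance} from the starting point, and prove lower bounds of order $\eps^{-6}$, and $\eps^{-4}$ under mean-square smoothness. The exponent $6$, and the idea of forcing a method to work far away where the noise is large, are due to them. Their result does not apply to \eqref{affine}, under which unconstrained problems are easy when $\sigma=0$. It also does not cover H\"older Hessians, exact Hessian products or componentwise noise.

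We use several other known ideas. Chains of hidden directions come from \cite{CDHS,A23}, oracles made of biased coins from \cite{ABRW}, and bumps with random signs from Bakhvalov's bounds for numerical integration (see \cite{Novak}). We recall that an $\eps^{-4}$ lower bound for almost surely bounded additive noise was obtained in a 2026 preprint of J.~Jin, and do not claim that aspect as new. Our estimators adapt the extrapolated momentum of \cite{CM}, the Hessian corrections of \cite{ZSMHK,A20} and the classical median of means. Cumulative error conditions related to \eqref{cumul} appear in \cite{GT}.

\subsection{Summary of contributions}

\begin{enumerate}
\item We determine the complexity of \eqref{problem} under \eqref{affine}. The lower bounds in rows 2--4 of Table~\ref{tab} need one bound only, and use oracles with $\|g-G\|^2\le\rho\|G\|^2$ almost surely.
\item We show that second-order information changes the order of complexity. In rows 2--4, the order $\eps^{-2}$ is recovered exactly when the products are exact and $\nu=1$.
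\item We show that componentwise relative noise costs only a logarithmic factor, and that a factor $\log n$ cannot be avoided in high dimension.
\item For biased gradients with relative error at most $\delta$, we show that the best criticality that can be guaranteed from gradients alone is of order $\sqrt\delta$.
\end{enumerate}
Section~\ref{sec:algo} states the algorithm and Section~\ref{sec:conv} analyzes it. The lower bounds are proved in Section~\ref{sec:low}, and Section~\ref{sec:concl} concludes.

\section{The algorithm}\label{sec:algo}

We use the step conditions of \textsf{ADAGB2} with a single weight, as in AdaGrad-Norm \cite{WWB}. This makes our constants independent of $n$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 2.1}
\begin{description}
\item[Step 0: Initialization.] A point $x_0\in\calF$, an integer $K\ge1$ and constants $\tau\in(0,1]$, $\kappa_s\ge1$ are given. Set $k=0$ and $w_{-1}=1$.
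\item[Step 1: First-order step.] Obtain an estimate $g_k$ of $G_k=G(x_k)$ and set
\[
d_k=P_\calF(x_k-g_k)-x_k,\qquad w_k=\sqrt{w_{k-1}^2+\|d_k\|^2},\qquad s_k^L=d_k/w_k .
\]
\item[Step 2: Second-order step.] Pick a symmetric $B_k$, let $m_k(s)=g_k^Ts+\frac12s^TB_ks$, and find $s_k$ with
\[
x_k+s_k\in\calF,\qquad |s_{k,i}|\le\kappa_s|s^L_{k,i}|\ \text{ for all }i,\qquad
m_k(s_k)\le\tau\min_{0\le\gamma\le1}m_k(\gamma s_k^L).
\]
\item[Step 3: Loop.] Set $x_{k+1}=x_k+s_k$ and increase $k$ by one. If $k<K$, go to Step~1. Otherwise return $\hat x$ drawn uniformly from $x_0,\dots,x_{K-1}$.
\end{description}}}
\end{center}

Three estimators will be used in Step~1. The first two follow the path of the iterates on a mesh of size $h$. Each step $s_k$ is cut into $1+\lfloor\|s_k\|/h\rfloor$ equal pieces, giving nodes $z_0=x_0,z_1,\dots,z_J$ and increments $v_i=z_i-z_{i-1}$ with $\|v_i\|\le h$. An estimate $\hat g_i$ of $G(z_i)$ is updated from node to node, $\hat g_0$ being the mean of $K$ gradient calls at $x_0$. Then $g_k$ is the estimate at the node $x_k$. The constants $\nu$, $\kappa_B$ and $\rho$ below are those of Section~\ref{sec:conv}.
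\begin{description}
\item[(G) Gradients only.] Let $h=K^{-1/2}$ and $\beta=K^{-\nu/(2+2\nu)}$. Set $\hat g_i=(1-\beta)\hat g_{i-1}+\beta\bar g_i$, where $\bar g_i$ is the mean of $\lceil\beta K^2\rceil$ calls at $y_i=z_{i-1}+v_i/\beta$.
\item[(H) Hessian products.] Let $\bar\nu=\nu$ if products are exact and $\bar\nu=0$ otherwise, and let $h=K^{-3/(2+4\bar\nu)}$. Obtain $\hat g_i$ by adding to $\hat g_{i-1}$ the oracle's value for $H(z_{i-1}+U_iv_i)v_i$, where $U_i$ is drawn uniformly from $[0,1]$.
\item[(C) Componentwise medians.] Let $\alpha=\tau/(4\kappa_B\kappa_s)$ and let $q$ be the least odd integer not below $8\log(8nK)$. Take for $g_k$ the componentwise median of $q$ means, each of $\lceil16\rho/\alpha^2\rceil$ calls at $x_k$.
\end{description}

Some comments are useful at this point.
\begin{enumerate}
\item The choice $B_k=0$, $s_k=s_k^L$ is always admissible. Work spent on other choices is optional and is not counted.
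\item Estimators (G) and (H) need no problem constant other than $\nu$.
\item All calls are made at feasible points, except for (G) with $\nu>0$. For $\nu=0$, (G) is plain averaging.
\end{enumerate}

\section{Convergence analysis}\label{sec:conv}

We use the following assumptions.
\begin{description}
\item[AS.1:] $f$ is twice continuously differentiable on $\R^n$ and $x_0\in\calF$.
\item[AS.2:] For some $\nu\in[0,1]$ and all $x,y$, $\|H(x)\|\le L$ and $\|H(x)-H(y)\|\le M\|x-y\|^\nu$.
\item[AS.3:] $\|B_k\|\le\kappa_B$ for all $k$, where $\kappa_B\ge1$.
\item[AS.4:] $f(x_0)-f(x)\le\Gamma$ for all $x\in\calF$.
\item[AS.5:] The gradient oracle satisfies \eqref{affine} at every $x$.
\item[AS.6:] The gradient oracle is unbiased and $\E[(g_i(x)-G_i(x))^2]\le\rho\,G_i(x)^2$ for all $x$ and $i$.
\end{description}
For $\nu=0$, AS.2 only says that the gradient is Lipschitz continuous (take $M=2L$). AS.5 and AS.6 are alternatives, and $\rho>0$ in both. A Hessian product oracle, when present, returns an unbiased estimate of $H(x)v$ with variance at most $\sigma_H^2\|v\|^2$. It is exact if $\sigma_H=0$. Every call uses fresh randomness.

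With $\alpha$ as in (C), define the excess error $e_k\in\R^n$ by
\[
e_{k,i}=\max\big[0,\ |G_{k,i}-g_{k,i}|-\alpha|g_{k,i}|\big],
\]
so that $\|e_k\|\le\|G_k-g_k\|$. Our first lemma holds for every realization.

\begin{lemma}\label{lem:descent}
Suppose that AS.1--AS.3 hold and let $\kappa_*=\frac12\kappa_s^2(1+\kappa_B+L)$. Then
\begin{align}
f(x_{k+1})&\le f(x_k)-\frac{\tau}{4\kappa_B}\frac{\|d_k\|^2}{w_k}+\frac12\|e_k\|^2+\kappa_*\|s_k^L\|^2,\label{descent}\\
\|\Xi(x_k)\|&\le2\|d_k\|+\|e_k\|.\label{measures}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $k$. Since $g_id_i\le0$, $|g_i|\ge|d_i|$ and $w\ge1$,
\[
\chi:=-g^Ts^L=\sum_i|g_i|\,|s_i^L|\ge\|d\|^2/w\ge\|s^L\|^2 .
\]
Hence $m(s^L/\kappa_B)\le-\chi/(2\kappa_B)$, and Step~2 gives $g^Ts\le-\tau\chi/(2\kappa_B)+\frac12\kappa_B\|s\|^2$. Moreover,
\[
(G-g)^Ts\le\alpha\kappa_s\chi+\|e\|\,\|s\|\le\frac{\tau\chi}{4\kappa_B}+\frac12\|e\|^2+\frac12\|s\|^2 .
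\]
Inserting both bounds in $f(x+s)\le f(x)+G^Ts+\frac12L\|s\|^2$ yields \eqref{descent}.

Next, $G_i=\lambda_ig_i+r_i$ with $|\lambda_i-1|\le\alpha\le\frac14$ and $|r_i|\le e_i$. Multiplying $g_i$ by $\lambda_i$ multiplies $|d_i|$ by at most $\max[1,\lambda_i]$. As the projection is nonexpansive, $|\Xi_i|\le2|d_i|+e_i$.
\end{proof}

Let $S=1+\sum_{k<K}\|s_k\|^2$. Then $S\le1+K\kappa_s^2$ and
\begin{equation}\label{length}
\sum_{k<K}\|s_k\|\le\sqrt{KS},\qquad J\le K+\sqrt{KS}/h .
\end{equation}
The errors need only be controlled in a cumulative sense.

\begin{lemma}\label{lem:master}
Suppose that AS.1--AS.4 hold and that, for some $A\ge0$,
\begin{equation}\label{cumul}
\E\sum_{k<K}\|e_k\|^2\le A\,\E[S^2].
\end{equation}
Then $\E[S^2]\le\kappa$ and $\E\|\Xi(\hat x)\|\le\kappa/\sqrt K$, where $\kappa$ depends only on $A,L,\Gamma,\tau,\kappa_s,\kappa_B$. Under AS.1--AS.4 alone, every realization in which all $e_k$ vanish satisfies $\frac1K\sum_{k<K}\|\Xi(x_k)\|\le\kappa/\sqrt K$, with $\kappa$ computed for $A=0$.
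\end{lemma}

\begin{proof}
Let $w=w_{K-1}$. From $\|d_k\|^2=w_k^2-w_{k-1}^2$ we obtain
\[
\sum_{k<K}\frac{\|d_k\|^2}{w_k}\ge w-1,\qquad \sum_{k<K}\|s_k^L\|^2\le2\log w\le8(w^{1/4}-1),
\]
and hence $S^2\le64\kappa_s^4\sqrt w$. Summing \eqref{descent} gives
\[
\frac{\tau}{4\kappa_B}(w-1)\le\Gamma+\frac12\sum_{k<K}\|e_k\|^2+\kappa_*\sum_{k<K}\|s_k^L\|^2 .
\]
Since $S$ is bounded and $\|s_k^L\|\le1$, $\E[w]$ is finite. By \eqref{cumul} and Jensen's inequality, the expectation of the right-hand side is at most $\Gamma+(32A\kappa_s^4+8\kappa_*)\sqrt{\E[w]}$. Dividing by $\sqrt{\E[w]}\ge1$, we find that
\[
\sqrt{\E[w]}\le\kappa_w:=1+\frac{4\kappa_B}{\tau}\big(\Gamma+32A\kappa_s^4+8\kappa_*\big).
\]
Thus $\E[S^2]\le64\kappa_s^4\kappa_w$. By \eqref{measures} and the Cauchy--Schwarz inequality,
\[
\sqrt K\,\E\|\Xi(\hat x)\|\le2\,\E[w]+\sqrt{A\,\E[S^2]}\le2\kappa_w^2+8\kappa_s^2\sqrt{A\kappa_w}.
\]
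The same argument without expectations proves the last statement.
\end{proof}

\begin{theorem}\label{th:up}
Suppose that AS.1--AS.5 hold and $\eps\in(0,1]$. With $K$ of order $\eps^{-2}$, Algorithm~2.1 returns an $\eps$-critical point with probability at least $2/3$ within
\begin{enumerate}
\item[(a)] $\calO(\eps^{-5-1/(1+\nu)})$ calls, using (G);
\item[(b)] $\calO(\eps^{-4})$ calls, using (H) with unbiased products;
\item[(c)] $\calO(\eps^{-(4+2\nu)/(1+2\nu)})$ calls, using (H) with exact products.
\end{enumerate}
The constants depend on $L,M,\Gamma,\sigma,\rho,\sigma_H,\|G_0\|,\tau,\kappa_s,\kappa_B$, but not on $n$ or $\calF$.
\end{theorem}

\begin{proof}
We verify \eqref{cumul}. Let $V_0=\sigma^2+\rho\|G_0\|^2$. Note that $J$ is bounded, and that the event $\{i\le J\}$ and the node $z_i$ are determined before the calls for that node are made.

Consider (G). We may write $\hat g_i-G(z_i)=a_i+c_i$, where $a_0=\hat g_0-G_0$, $c_0=0$,
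\[
a_i=(1-\beta)a_{i-1}+\beta(\bar g_i-G(y_i)),\qquad c_i=(1-\beta)c_{i-1}+r_i,
\]
and $r_i=(1-\beta)G(z_{i-1})+\beta G(y_i)-G(z_i)$. In a Taylor expansion of $r_i$ at $z_{i-1}$ the constant and linear terms cancel, so $\|r_i\|\le2M\beta^{-\nu}\|v_i\|^{1+\nu}$. Young's convolution inequality and the identity $\beta^{2+2\nu}=h^{2\nu}$ give
\[
\sum_{i\le J}\|c_i\|^2\le\beta^{-2}\sum_{i\le J}\|r_i\|^2\le4M^2\sum_{i\le J}\|v_i\|^2\le4M^2S .
\]
Let $V_i=\sigma^2+\rho\|G(y_i)\|^2$ for $i\ge1$. Given the past, the expectation of $\|a_i\|^2$ is at most $(1-\beta)\|a_{i-1}\|^2+\beta V_i/K^2$. Multiplying by the indicator of $\{i\le J\}$ and summing, we obtain
\[
\E\sum_{i=0}^J\|a_i\|^2\le\frac{V_0}{\beta K}+\frac1{K^2}\,\E\sum_{i=1}^JV_i .
\]
Here $\beta K\ge1$. By \eqref{length} and $h\le\beta$, we have $J\le2K\sqrt S$ and $\|y_i-x_0\|\le2\sqrt{KS}$, so that $V_i\le(2V_0+8\rho L^2)KS$. Distinct iterations correspond to distinct node indices, and \eqref{cumul} follows with $A$ independent of $K$. The number of calls is at most $K+4\beta K^3\sqrt S$.

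Consider (H). Since $G(z_i)-G(z_{i-1})=\int_0^1H(z_{i-1}+tv_i)v_i\,dt$, the errors $\hat g_i-G(z_i)$ form a martingale. Its $i$-th increment has conditional variance at most
\[
M^2\|v_i\|^{2+2\nu}+\sigma_H^2\|v_i\|^2\le(M^2+\sigma_H^2)h^{1+2\bar\nu}\|v_i\|=(M^2+\sigma_H^2)K^{-3/2}\|v_i\| .
\]
The node index of $x_k$ is a bounded stopping time. Hence \eqref{length} gives
\[
\E\|g_k-G_k\|^2\le\big(V_0+(M^2+\sigma_H^2)\,\E\sqrt S\big)/K,
\]
which implies \eqref{cumul}. The number of calls is at most $K+J\le3K^{(2+\bar\nu)/(1+2\bar\nu)}\sqrt S$.

In both cases, apply Lemma~\ref{lem:master} with $K=\lceil(6\kappa/\eps)^2\rceil$. By Markov's inequality, each of the events $\|\Xi(\hat x)\|>\eps$ and $S^2>6\kappa$ has probability at most $1/6$.
\end{proof}

Under componentwise noise, the size of the multipliers plays no role.

\begin{theorem}\label{th:upc}
Suppose that AS.1--AS.4 and AS.6 hold and $\eps\in(0,1]$. With (C) and $K$ of order $\eps^{-2}$, Algorithm~2.1 returns an $\eps$-critical point with probability at least $2/3$ within $\calO((1+\rho)\eps^{-2}\log(2n/\eps))$ calls. The constant depends only on $L,\Gamma,\tau,\kappa_s,\kappa_B$.
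\end{theorem}

\begin{proof}
By Chebyshev's inequality, the $i$-th component of each mean is within $\frac12\alpha|G_{k,i}|$ of $G_{k,i}$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-q/8}\le1/(8nK)$. With probability at least $7/8$ we thus have $|g_{k,i}-G_{k,i}|\le\frac12\alpha|G_{k,i}|\le\alpha|g_{k,i}|$ for all $k$ and $i$, and all $e_k$ vanish. Now use the last part of Lemma~\ref{lem:master} with $K=\lceil(6\kappa/\eps)^2\rceil$, and Markov's inequality for the choice of $\hat x$.
\end{proof}

Lemma~\ref{lem:master} also applies to biased oracles.

\begin{corollary}\label{cor:upbias}
Suppose that AS.1--AS.4 hold and that $\|g_k-G_k\|\le\delta\|G_k\|$ for all $k$, with $\delta\in(0,1]$. If $K=\lceil1/\delta\rceil$, then $\E\|\Xi(\hat x)\|=\calO(\sqrt\delta)$, with a constant depending only on $L,\Gamma,\|G_0\|,\tau,\kappa_s,\kappa_B$.
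\end{corollary}

\begin{proof}
By \eqref{length}, $\sum_k\|e_k\|^2\le2K\delta^2(\|G_0\|^2+L^2KS)\le8(\|G_0\|^2+L^2)S$.
\end{proof}

\section{Lower bounds for stochastic methods with bounds}\label{sec:low}

\subsection{A general framework}

A \emph{method} is any randomized procedure which knows $\calF$, calls the oracles at adaptively chosen points of $\R^n$, feasible or not, and returns a point of $\calF$. It \emph{fails} on a problem if that point is $\eps$-critical with probability at most $1/2$. A problem is \emph{normalized} if $x_0=0$ and AS.1, AS.2 and AS.4 hold with $L=M=\Gamma=1$. We draw problems at random and bound the average probability of success, which shows that the method fails on one of them.

The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line. We fix a nondecreasing $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$ and $\phi'\le2$.

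Our first tool creates a growing multiplier. For scalars $u$ and $t$, let
\[
\mu(u,t)=c_0\,u\,\ell,\qquad \ell=\sqrt{1+u^2+t^2}.
\]
As a function of $(1,u,t)$, $\mu$ is homogeneous of degree two and smooth away from the origin, so its second and third derivatives are bounded. We fix $c_0\in(0,\frac12]$ so that their norms are at most $1/8$.

\begin{lemma}\label{lem:mult}
Let $f(u,t,y)=\mu(u,t)+p(t,y)$, with $p$ smooth, and let $\calF=\{u\ge0\}$. Then $\|G\|\ge c_0|t|$ everywhere, and $\|\nabla p\|\le2\eps$ at every $\eps$-critical point. If $p(0)-\inf p\le1$ and if $\|\nabla p(0)\|$, $\|\nabla^2p\|$ and the $\nu$-H\"older constant of $\nabla^2p$ are at most $1/2$, then the problem is normalized and $\|G_0\|\le1$.
\end{lemma}

\begin{proof}
We have $\partial_u\mu=c_0(\ell+u^2/\ell)\ge c_0\ell$ and $|\partial_t\mu|\le c_0|u|$. On $\calF$, the first component of $\Xi$ has modulus $\min[u,\partial_u\mu]\ge c_0u\ge|\partial_t\mu|$, and the others are those of $-G$. This gives the first two claims. The last follows from the choice of $c_0$ and from $\mu\ge0=\mu(0)$ on $\calF$.
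\end{proof}

Our second tool bounds the time needed to discover independent random \emph{keys} $\theta_1,\dots,\theta_T$. Suppose that the statement ``$x$ \emph{hits} $j$'' depends only on $x$ and $\theta_j$, and has probability at most $\pi$ for each fixed $x$ and $j\ge1$. Every $x$ hits $0$, and $j(x)$ denotes the largest index hit by $x$.

Suppose also that, for each $j$, a \emph{rule} $j$ computes an answer from $x$, from $\theta_1,\dots,\theta_j$ and, if $j<T$, from a fresh random signal $Z$. The law of $Z$ depends on $x$, $j$ and $\theta_{j+1}$, and its Kullback--Leibler divergence from a fixed law $Q$ is at most $I$. At $x$, the oracle applies rule $j(x)$.

\begin{lemma}\label{lem:keys}
Let $b=\lfloor\log(1/\pi)/(8I)\rfloor$, and suppose that $T\ge24$ and $\pi\le(8T(b+1))^{-2}$. If a method makes fewer than $T(b+1)/4$ queries, its output counting as one, then the probability that one of them hits $T$ is at most $1/8$.
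\end{lemma}

\begin{proof}
Consider a modified oracle with a counter $r$, initially zero. On receiving $x$, it increases $r$ by one if $x$ hits $r+1$. It then applies the rule of the largest index not exceeding $r$ that $x$ hits. The two oracles agree until a query hits an index larger than $r+1$, with $r$ taken before the query. The modified oracle has not yet consulted the keys with these indices, so they are independent of the query. The probability of a disagreement is thus at most $T^2(b+1)\pi/4\le1/256$.

We now use the modified oracle and prolong the run by repeating the last query. Condition on $\theta_1,\dots,\theta_j$ and on the history up to the moment the counter reaches $j<T$, before any further answer is given. The key $\theta_{j+1}$ still has its original law. Let $\varpi$ be the probability that one of the next $b$ queries hits $j+1$. This probability is unchanged if the counter is frozen at $j$, and these queries then depend on $\theta_{j+1}$ only through at most $b$ signals.

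If those signals were drawn from $Q$, the probability of a hit would be at most $b\pi\le\sqrt\pi$. The chain rule and the data-processing inequality for the divergence therefore give
\[
\varpi\log(1/\sqrt\pi)-\log2\le bI\le\tfrac18\log(1/\pi).
\]
As $\log(1/\pi)\ge8\log2$, we obtain $\varpi\le1/2$.

Each of the $T$ increments of the counter thus needs at least $b+1$ queries with conditional probability at least $1/2$ (an increment that never occurs needs infinitely many). By Hoeffding's inequality, at least $T/4$ of them do so, except with probability $e^{-T/8}\le e^{-3}$. If the oracles agree, a query hitting $T$ brings the counter to $T$. The result follows since $e^{-3}+1/256<1/8$.
\end{proof}

\subsection{Gradients alone}

\begin{theorem}\label{th:low1}
Let $\nu\in[0,1]$, $\rho>0$, and let $\eps$ be small enough depending on $\rho$. Every method making at most $c\rho\,\eps^{-5-1/(1+\nu)}$ gradient calls fails on some normalized problem with one bound, $\|G_0\|\le1$ and $n=\calO(\eps^{-2}\log(1/\eps))$. The oracle is unbiased and satisfies
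\begin{equation}\label{sure}
\|g(x)-G(x)\|^2\le\rho\|G(x)\|^2\quad\text{almost surely, for all }x.
\end{equation}
\end{theorem}

\begin{proof}
\emph{The function.} Let $y=(y_1,\dots,y_T)$ with $y_j\in\R^m$, and let the keys be uniform on $\{\pm m^{-1/2}\}^m$. Put $r_j=\|y_j-\theta_j\|$ and say that $j$ is hit if $r_j<1/2$. This forces $\theta_j^Ty_j/\|y_j\|\ge\sqrt3/2$, so Hoeffding's inequality allows $\pi=e^{-3m/8}$. Define
\[
\Psi_0=1,\qquad\Psi_j=\phi(2-4r_j),\qquad\Phi_j=\psi(r_j),\qquad\psi(r)=2\int_r^\infty\phi(8v-1)\phi(3-v)\,dv .
\]
Then $0\le\psi\le6$, $-2\le\psi'\le0$, $\psi'=-2$ on $[\frac14,2]$, and $\psi'=0$ outside $[\frac18,3]$. With $a(t)=\phi(t/T)$, let
\[
P(t,y)=-\int_0^t\phi(T+1-v)\,dv+\frac12\|y\|^2-a(t)\sum_{j=1}^T\Psi_{j-1}\Phi_j .
\]
We have $P(0)-\inf P\le8T$ and $\|\nabla P(0)\|=1$. The terms of the sum with even $j$ involve disjoint variables, as do those with odd $j$. The sum is therefore at most $6T$, its gradient has norm at most $C\sqrt T$, and its second and third derivatives have norm at most $C$. Since $|a^{(i)}|\le CT^{-i}$ for $i\le3$, the second and third derivatives of $P$ have norm at most $C$.

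\emph{Critical points.} If $t\le T$, then $\partial_tP\le-1$. Suppose that $t>T$ and that $j$ is the first index with $r_j>1/4$. Then $a=\Psi_{j-1}=1$, and $\Psi_j$ is nonincreasing in $r_j$. The derivative of $P$ along $(y_j-\theta_j)/r_j$ is thus at least $r_j-1-\psi'(r_j)\ge1$. Hence $\|\nabla P\|<1$ implies that $T$ is hit.

\emph{Scaling.} Let $\eta=C_1\eps^{1/(1+\nu)}$, $T=\lfloor1/(24\eps\eta)\rfloor$ and $p(t,y)=3\eps\eta\,P(t/\eta,y/\eta)$. The Hessian of $p$ has norm at most $C\eps/\eta$ and H\"older constant at most $C\eps/\eta^{1+\nu}$. For a large absolute $C_1$, Lemma~\ref{lem:mult} gives a normalized problem, and its $\eps$-critical points hit $T$ because they satisfy $\|\nabla P\|\le2/3$.

\emph{The oracle.} We describe it in the variables of $P$. Rule $T$ returns the exact gradient. If $j=j(x)<T$, the terms of the sum beyond $j+1$ vanish with their gradients, and those up to $j$ involve only $\theta_1,\dots,\theta_j$. For the remaining term, let $\lambda=-\psi'(r_{j+1})/r_{j+1}\in[0,16]$, which is taken as zero at $r_{j+1}=0$ and vanishes if $\|y_{j+1}\|>4$. Let
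\[
z=(\Phi_{j+1},\ \lambda,\ \lambda\sqrt m\,\theta_{j+1})\in[-16,16]^{m+2}.
\]
Then $\nabla(a\Psi_j\Phi_{j+1})=\mathcal Lz$, where
\[
\mathcal L(z_1,z_2,z')=z_1\nabla(a\Psi_j)-a\Psi_j\big(z_2\,y_{j+1}\mathbf 1_{\{\|y_{j+1}\|\le4\}}-z'/\sqrt m\big)
\]
and the last vector is placed in block $j+1$. The linear map $\mathcal L$ does not involve $\theta_{j+1}$, and $\|\mathcal L\zeta\|\le C(a+a')\|\zeta\|_\infty\le C(|t|/T)\|\zeta\|_\infty$ for all $\zeta$.

Rule $j$ replaces $z$ by a signal $Z\in\{\pm V\}^{m+2}$ with independent entries and mean $z$, where $V\ge16$. The oracle is unbiased. In the original variables its error is at most $C\eps V|t|/(\eta T)\le C\eps^2V|t|$. By Lemma~\ref{lem:mult}, \eqref{sure} holds for $V=c\sqrt\rho\,\eps^{-2}$, which exceeds $16$ for small $\eps$.

\emph{Conclusion.} A sign with mean $\zeta$ has divergence at most $\zeta^2$ from a fair sign. With $Q$ uniform, we may thus take $I=256(m+2)/V^2$, so that $cV^2\le b+1\le V^2$. Lemma~\ref{lem:keys} applies for $m=\lceil C\log(TV)\rceil$. It shows that a method making at most $cTV^2$ calls fails, and $TV^2\ge c\rho\,\eps^{-5-1/(1+\nu)}$.
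\end{proof}

\subsection{Second-order information}

The next bound holds even if each second-order call returns a whole matrix.

\begin{theorem}\label{th:low2}
Let $\nu\in[0,1]$ and $\rho>0$. Consider normalized problems with $n=2$, one bound, $\|G_0\|\le1$ and an unbiased gradient oracle satisfying \eqref{sure}.
\begin{enumerate}
\item[(a)] If Hessians are exact and $\eps$ is small enough depending on $\rho$, every method making at most $c\min[\rho\,\eps^{-4},\eps^{-(4+2\nu)/(1+2\nu)}]$ calls fails on one of them.
\item[(b)] If Hessians are unbiased with errors of norm at most $\sigma_H>0$, and $\eps$ is small enough depending on $\rho$ and $\sigma_H$, the same holds for $c\min[\rho,\sigma_H^2]\,\eps^{-4}$ calls.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D=30\eps$, $\lambda=10D$ and $R=1/(10\lambda)$. For an integer $J\ge200$, $h=R/J$ and independent fair signs $\xi_i$, set
\[
X(t)=\frac D{\sqrt J}\sum_{i=1}^J\xi_i\,\phi\Big(\frac{t-R}h-i+1\Big),\qquad Y(t)=\frac{c_0}8\int_{-\infty}^t\phi(v-2R)\,dv .
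\]
Define $p$ by $p(0)=0$ and $p'=-\lambda+X+Y$, and let $f=\mu+p$. By Kolmogorov's inequality, the event $\mathcal A=\{\sup_t|X(t)|\le\lambda/2\}$ has probability at least $24/25$.

The derivatives of the terms of $X$ are nonzero on disjoint intervals. Hence $|X'|\le CD\sqrt J/R$, and the H\"older constant of $X'$ is at most $CDJ^{1/2+\nu}/R^{1+\nu}$. Both are below $1/4$ if
\begin{equation}\label{Jmax}
J\le c\,\eps^{-(4+2\nu)/(1+2\nu)} .
\end{equation}
On $\mathcal A$ and for small $\eps$, we have $p'\ge-3\lambda/2$ everywhere, $p'\le-\lambda/2<-2\eps$ for $t\le2R$, and $p'>0$ for $t\ge2R+2$. Thus $\inf p\ge-1$, and the problem is normalized by Lemma~\ref{lem:mult}. The same lemma shows that, on $\mathcal A$, an $\eps$-critical output $(\hat u,\hat t)$ has $\hat t>2R$ and
\begin{equation}\label{estimate}
|X(2R)-\lambda+Y(\hat t)|\le2\eps .
\end{equation}

Let $V=c_0\sqrt\rho\,R/2$, which exceeds $\lambda$ for small $\eps$. The gradient oracle is exact for $t\le R$, where $X=0$. For $t>R$, it replaces $X(t)$ by a variable with values $\pm V$ whose mean is the projection of $X(t)$ on $[-\lambda/2,\lambda/2]$. On $\mathcal A$ this oracle is unbiased, and its error is at most $2V\le\sqrt\rho\,c_0t$, which gives \eqref{sure}.

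For (a), take the largest $J$ allowed by \eqref{Jmax}, and let $N\le J/2$ be the number of calls. Compare the run with a \emph{blind} run in which the variables $\pm V$ are fair. The divergence between the two joint laws of the signs and the run is at most $N\lambda^2/V^2\le CN\eps^4/\rho$. By Pinsker's inequality, their total variation distance is at most $1/10$ if $N\le c\rho\,\eps^{-4}$.

In the blind run, gradients reveal no sign and each Hessian reveals at most one. Given all that was revealed, at least $J/2$ signs remain independent and fair. Their contribution to $X(2R)$ lies on a lattice of spacing $2D/\sqrt J$, each point of which has probability at most $\sqrt{2/J}$. So \eqref{estimate} has probability at most
\begin{equation}\label{anti}
\big(2\eps\sqrt J/D+1\big)\sqrt{2/J}\le1/5 .
\end{equation}
In the true run, the probability of success given $\mathcal A$ is therefore at most $\frac3{10}\cdot\frac{25}{24}<\frac12$.

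For (b), take $J=200$, so that $|X'|\le C\eps^2\le\sigma_H/2$. The Hessian oracle replaces $X'(t)$ by a variable with values $\pm\sigma_H/2$ and mean $X'(t)$. Making these variables fair in the blind run adds at most $CN\eps^4/\sigma_H^2$ to the divergence. No sign is then revealed, and \eqref{anti} applies again.
\end{proof}

The same example shows that Corollary~\ref{cor:upbias} is sharp.

\begin{corollary}\label{cor:lowbias}
Let $\delta\in(0,1]$ and $\eps\le c\sqrt\delta$. Every method using gradients alone, whatever its number of calls, fails on some normalized problem with $n=2$, one bound, $\|G_0\|\le1$ and a deterministic oracle satisfying $\|g-G\|\le\delta\|G\|$.
\end{corollary}

\begin{proof}
Take $J=200$ above and let the oracle replace $X(t)$ by zero. On $\mathcal A$, its error vanishes for $t\le R$ and is at most $\lambda/2\le\delta c_0R\le\delta\|G\|$ for $t>R$. The output is independent of the signs, so \eqref{anti} bounds the probability of \eqref{estimate}.
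\end{proof}

\subsection{Componentwise noise}

Under AS.6, a multiplier only pollutes its own component. The remaining difficulty is to decide which of many active bounds should be released. A hard example needs some care, because a method may tune a gradient component close to zero and read it almost without noise. The terms $W_j$ below prevent this from revealing the next key.

\begin{theorem}\label{th:lowc}
Let $\nu=0$, $\rho>0$, let $\eps$ be small enough depending on $\rho$, and let $n\ge\eps^{-7}$. Every method making at most $c\rho\,\eps^{-2}\log n$ gradient calls fails on some normalized problem in $n$ bounded variables whose oracle satisfies AS.6.
\end{theorem}

\begin{proof}
\emph{The function.} Let $y=(y_1,\dots,y_T)$ with $y_j\in\R^m$, take the feasible set $[0,3]^{Tm}$, and let the keys be uniform on $\{1,\dots,m\}$. Put
\[
v_j=y_{j,\theta_j},\qquad\omega_j=\sum_{i\ne\theta_j}\phi(y_{j,i}),\qquad\psi_\pm(v)=2\int_{-\infty}^v\phi(r\pm1)\phi(4-r)\,dr .
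\]
Then $0\le\psi_\pm\le10$, $\psi_+'=2$ on $[0,3]$, $\psi_-'=2$ on $[2,3]$ and $\psi_-=0$ on $(-\infty,1]$. Define $\Psi_0=1$,
\[
\Psi_j=\phi(v_j-2)\phi(2-\omega_j),\qquad W_j=\psi_-(v_j)\phi(3-\omega_j),\qquad\Phi_j=\psi_+(v_j),
\]
\[
P(y)=\sum_{j,i}y_{j,i}-\sum_{j=1}^T\big(W_j+\Psi_{j-1}\Phi_j\big).
\]
Say that $j$ is hit if $v_j>1$ and $\omega_j<3$. A given $y$ hits $j$ for at most three values of $\theta_j$, so $\pi=3/m$. If $j$ is not hit, $W_j$ and $\Psi_j$ vanish with their gradients.

Since $\phi$ is nonnegative with bounded second derivative, $(\phi')^2\le C\phi$, and hence $\|\nabla\omega_j\|^2\le C\omega_j$. Moreover $\nabla^2\omega_j$ is diagonal and bounded, and $W_j=\Psi_j=0$ for $\omega_j\ge3$. Each term of the second sum thus has bounded first and second derivatives. Splitting even and odd $j$ gives $\|\nabla^2P\|\le C_2/2$ for an absolute $C_2\ge1$. On the feasible set, $P(0)-P\le20T$.

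Two sign properties hold at every $y\in\R^{Tm}$. First, $W_j$ and $\Psi_j$ are nonincreasing in $y_{j,i}$ for $i\ne\theta_j$, so that $\partial P/\partial y_{j,i}\ge1$. Second, they are nondecreasing in $v_j$, so that
\begin{equation}\label{keyder}
\partial P/\partial v_j\le1-\partial W_j/\partial v_j-\Psi_{j-1}\psi_+'(v_j).
\end{equation}
If $\partial\Psi_j/\partial v_j\ne0$, then $2<v_j<3$ and $\omega_j<2$, whence $\partial W_j/\partial v_j=2$ and $\partial P/\partial v_j\le-1$. For all $i$ we therefore have
\begin{equation}\label{mask}
\partial\Psi_j/\partial y_{j,i}\ne0\quad\Longrightarrow\quad|\partial P/\partial y_{j,i}|\ge1 .
\end{equation}

\emph{Critical points.} Let $y$ be $c_1$-critical for $P$, with $c_1<1/2$ a small absolute constant. The first sign property gives $\sum_{i\ne\theta_j}y_{j,i}^2\le c_1^2$. As $\phi(r)\le Cr^2$, it follows that $\omega_j\le1$ for all $j$. If $\Psi_{j-1}\ge3/4$, then \eqref{keyder} gives $\partial P/\partial v_j\le-1/2$. This forces $v_j\ge3-c_1$ and $\Psi_j\ge\phi(1-c_1)\ge3/4$. By induction, $y$ hits $T$.

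\emph{The oracle.} Rule $T$ is exact. For $j=j(y)<T$, all gradient components beyond block $j+1$ equal one, and $\theta_{j+1}$ enters the gradient in only two places:
\begin{itemize}
\item the term $-\Phi_{j+1}\nabla\Psi_j$, which lies in block $j$ and is absent if $j=0$;
\item the components $1-\gamma_i\mathbf 1_{\{i=\theta_{j+1}\}}$ of block $j+1$, where $\gamma_i=\Psi_j\psi_+'(y_{j+1,i})\in[0,2]$.
\end{itemize}
Let $C_3$ bound $\|\nabla\Psi_j\|$ and let $q=4/(4+\rho)$. The signal has independent entries $Z_0,\dots,Z_m$. Here $Z_0$ is Gaussian with mean $\Phi_{j+1}$ and variance $\rho/C_3^2$, $Z_{\theta_{j+1}}=0$, and the other $Z_i$ are Bernoulli with parameter $q$. Rule $j$ uses $-Z_0\nabla\Psi_j$ in the first place and $1-\gamma_i+\gamma_iZ_i/q$ in the second.

This oracle is unbiased, and \eqref{mask} gives AS.6 in block $j$. In block $j+1$, component $\theta_{j+1}$ is exact. The others have mean one and variance at most $4(1-q)/q=\rho$. So AS.6 holds. Let $Q$ be the law in which $Z_0$ is centered and all other $Z_i$ are Bernoulli with parameter $q$. The divergence from $Q$ is at most $50C_3^2/\rho+\log(1+4/\rho)$, so we may take $I=C/\rho$.

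\emph{Scaling and conclusion.} Let $\eta=C_2\eps/c_1$, $T=\lfloor C_2/(20\eta^2)\rfloor$ and $m=\lfloor n/T\rfloor$. On $\calF=[0,3\eta]^n$, let $f(x)=\eta^2P(x/\eta)/C_2$, the last $n-Tm$ variables being ignored. This problem is normalized and AS.6 is preserved. Each component of its measure $\Xi$ is, in modulus, at least $\eta/C_2$ times that for $P$. Its $\eps$-critical points therefore hit $T$.

Since $T$ is of order $\eps^{-2}$ and $n\ge\eps^{-7}$, we have $m\ge cn^{5/7}$ and $T\le Cm^{2/5}$. Also $b\le C\rho\log m$ and $b+1\ge c\rho\log m$. Lemma~\ref{lem:keys} thus applies for small $\eps$ and gives the result.
\end{proof}

\subsection{The role of the feasible set}

The unbounded feasible sets of Theorems~\ref{th:low1} and \ref{th:low2} can be replaced by $[0,1]\times[-1,1]^{n'}$ at the price of more variables. Restrict $u$ to $[0,1]$, and replace every other variable $\zeta$ by $k^{-1/2}$ times the sum of $k$ new variables in $[-1,1]$. This preserves the norms of gradients, Hessians and errors, as well as the information given by the oracles.

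For $k=\lceil C\eps^{-2}\rceil$, both constructions have $\zeta\,\partial_\zeta f\ge0$ whenever $u\ge0$ and $|\zeta|>\sqrt k/2$. So if $\partial_\zeta f<0$, the mean of the $k$ new variables is at most $1/2$, and at least $k/7$ of them are at most $3/4$. The case $\partial_\zeta f>0$ is symmetric. The part of $\Xi$ in these variables thus has norm at least $\min[|\partial_\zeta f|,\sqrt k/4]/\sqrt7$. An $(\eps/3)$-critical point of the new problem therefore yields an $\eps$-critical point of the old one.

On the other hand, Theorem~\ref{th:upc} does depend on the constraints being bounds. Write the example of Theorem~\ref{th:low2} in the coordinates $x_\pm=(u\pm t)/\sqrt2$. For $t>R$ we have $|\partial_t\mu|\le c_0\ell/2$ and, on $\mathcal A$, $|p'|\le c_0\ell/4$. Both gradient components are then at least $c_0t/(4\sqrt2)$, while their errors are at most $\sqrt\rho\,c_0t/\sqrt2$. Hence AS.6 holds with $16\rho$ in place of $\rho$. For $\nu=0$, the single constraint $x_++x_-\ge0$ thus forces a number of calls of order at least $\eps^{-4}$, even with componentwise noise and exact Hessians.

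\section{Conclusions and perspectives}\label{sec:concl}

For methods that do not evaluate the objective, the fast rate associated with relative gradient noise does not survive the introduction of one bound. Under the smoothness assumptions of \cite{BGMT}, the optimal order is $\eps^{-6}$ with gradients alone and $\eps^{-4}$ with Hessian products. Some condition beyond \eqref{affine} is therefore necessary for an $\calO(\eps^{-2})$ bound on the number of calls. Exact products with a Lipschitz continuous Hessian provide one, even when $\sigma>0$. Componentwise relative noise provides another, up to a logarithmic factor which is unavoidable in high dimension.

Our lower bounds do not cover methods with access to objective values, and the dimension in Theorems~\ref{th:low1} and \ref{th:lowc} grows with $1/\eps$. We have not determined the effect of noisy objective values, nor whether the logarithm persists under AS.6 when $\|G_0\|$ is bounded. A method that attains the order of Theorem~\ref{th:upc} with one sample per step and no knowledge of $\rho$ would also be of interest.

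{\footnotesize
\begin{thebibliography}{99}
\bibitem{ABRW} A.~Agarwal, P.~Bartlett, P.~Ravikumar and M.~Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inform. Theory}, 58, 2012.
\bibitem{AMC} A.~Alacaoglu, Y.~Malitsky and V.~Cevher. Convergence of adaptive algorithms for constrained weakly convex optimization. \emph{NeurIPS}, 2021.
\bibitem{A20} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, A.~Sekhari and K.~Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. \emph{COLT}, 2020.
\bibitem{A23} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem{AK} A.~Attia and T.~Koren. SGD with AdaGrad stepsizes: full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. \emph{ICML}, 2023.
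\bibitem{BGMT} S.~Bellavia, S.~Gratton, B.~Morini and Ph.~L.~Toint. Fast stochastic AdaGrad for nonconvex bound-constrained optimization using second-order information. arXiv preprint, May 2025, version of January 2026.
\bibitem{BCN} L.~Bottou, F.~Curtis and J.~Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Review}, 60, 2018.
\bibitem{CDHS} Y.~Carmon, J.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CM} A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{Faw} M.~Faw, I.~Tziotis, C.~Caramanis, A.~Mokhtari, S.~Shakkottai and R.~Ward. The power of adaptivity in SGD: self-tuning step sizes with unbounded gradients and affine variance. \emph{COLT}, 2022.
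\bibitem{Fazla} A.~Fazla, E.~C.~Kaya, A.~Upadhyay and A.~Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.
\bibitem{GLZ} S.~Ghadimi, G.~Lan and H.~Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. \emph{Math. Program.}, 155, 2016.
\bibitem{GT} S.~Gratton and Ph.~L.~Toint. A unified convergence theory for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and Muon. arXiv:2604.17423, 2026.
\bibitem{Novak} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.
\bibitem{SB} A.~Shyam and B.~Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.
\bibitem{VBS} S.~Vaswani, F.~Bach and M.~Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. \emph{AISTATS}, 2019.
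\bibitem{WZMC} B.~Wang, H.~Zhang, Z.~Ma and W.~Chen. Convergence of AdaGrad for non-convex objectives: simple proofs and relaxed assumptions. \emph{COLT}, 2023.
\bibitem{WY} Z.~Wang and A.~Yurtsever. Universal adaptive proximal gradient methods via gradient mapping accumulation. arXiv:2605.05944, 2026.
\bibitem{WWB} R.~Ward, X.~Wu and L.~Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{ZSMHK} M.~Zhang, Z.~Shen, A.~Mokhtari, H.~Hassani and A.~Karbasi. One sample stochastic Frank-Wolfe. \emph{AISTATS}, 2020.
\end{thebibliography}}

\end{document}
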